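# Optimal regret in polynomial time for bandits with groups of similar arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with $K$ arms in which every mean is shared by at least $q$ arms, the learner knowing $q$ but not the groups. Pesquerel, Saber and Maillard showed that the regret lower bound for this structure involves a combinatorial problem. They relaxed it to obtain an efficient strategy, `IMED-EC`, that is optimal within a factor 2. We remove this factor in polynomial time. We first give a fully polynomial approximation scheme for the exact Graves–Lai program, based on an ordering property of the most confusing instance. We then build an anytime strategy whose regret is at most $\mathfrak C(\mu)\log T+O(\sqrt{\log T}\log\log T)$, where $\mathfrak C(\mu)$ is the optimal constant. This holds for every instance and every one-dimensional exponential family, and the remainder is polynomial in $K$ and the inverse gap. Last, for Gaussian and Bernoulli rewards, we determine exactly the instances on which `IMED-EC` is suboptimal. Its worst-case ratio to the optimum is $2-1/q$.

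## 1 Introduction

A stochastic bandit has a set $\mathcal A$ of $K\ge2$ arms with unknown means $\mu=(\mu_a)_{a\in\mathcal A}$. At each time $t$, the learner selects an arm $a_t$ and observes an independent reward from that arm. Rewards come from a known family parameterized by the mean, and $d(x,y)$ is the Kullback–Leibler divergence between its members of means $x$ and $y$. We write
$$\mu_*=\max_a\mu_a,\qquad \Delta_a=\mu_*-\mu_a,\qquad d_a=d(\mu_a,\mu_*).$$
The set of suboptimal arms is $B_*$. We assume that it is nonempty, since otherwise there is no regret.

**Definition 1** (Regret). *If $N_a(T)$ counts the pulls of arm $a$ in the first $T$ rounds, the regret is $\mathcal R(\mu,T)=\sum_a\Delta_a\,\mathbb E_\mu N_a(T)$.*

**Groups of similar arms.** A *class* is a maximal set of arms with the same mean. Following Pesquerel et al. [2021], we consider the set $\mathcal B_q$ of instances whose classes all have at least $q$ arms. This models, for example, actions described by attributes some of which are irrelevant to the reward.

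**Regret lower bounds overview.** A strategy is *uniformly efficient* if its regret is $o(T^\alpha)$ for all $\alpha>0$ and all $\mu\in\mathcal B_q$. By the arguments of Lai and Robbins [1985] and Graves and Lai [1997], such a strategy has regret at least $(\mathfrak C(\mu)-o(1))\log T$. Here $\mathfrak C(\mu)$ is the value of a linear program with one constraint per confusing instance. For $\mathcal B_q$, these instances range over exponentially many ways of regrouping the arms.

**Existing strategies.** To our knowledge, the best guarantee for a polynomial-time strategy on $\mathcal B_q$ is Theorem 2 of Pesquerel et al. [2021]. Their strategy `IMED-EC`, derived from `IMED` [Honda and Takemura, 2015], satisfies
$$\mathbb E N_a(T)\le(1+\alpha(\varepsilon))\frac{\log T}{qd_a}+f(\varepsilon)$$
for $a\in B_*$ and small $\varepsilon>0$, with $\alpha(\varepsilon)\to0$ as $\varepsilon\to0$. Hence
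$$\limsup_{T\to\infty}\frac{\mathcal R(\mu,T)}{\log T}\le \mathfrak C_0(\mu):=\frac1q\sum_{a\in B_*}\frac{\Delta_a}{d_a},\tag{1}$$
which they show is within a factor 2 of the lower bound. Their term $f(\varepsilon)$ contains the $q$-th power of a quantity that diverges as $\varepsilon\to0$.

Generic strategies for structured bandits leave the computational problem to an oracle. `OSSB` [Combes et al., 2017] needs the solution of the Graves–Lai program, and its analysis uses continuity of that solution. Degenne et al. [2020] need an oracle for the most confusing instance. They also assume a unique optimal arm, which never occurs when $q\ge2$.

Efficient solvers are known for other structures, including combinatorial semi-bandits [Cuvelier et al., 2021] and multimodal bandits [Réveillard and Combes, 2025]. We borrow from the latter the plan of combining a grid, a dynamic program and convex optimization. Work on multiple optimal arms [de Heide et al., 2021; Ji et al., 2026] places no constraint on the suboptimal classes.

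**Goal.** We want to replace $\mathfrak C_0$ by $\mathfrak C$ with both polynomial running time and a polynomial remainder in the regret. The second requirement matters, because a purely asymptotic guarantee would let a strategy spread an exponential computation over an exponentially long initial phase.

**Outline and contributions.** Section 2 states the exact lower bound and shows how to approximate it in polynomial time (Theorem 2). Section 3 introduces the strategy `DP-EC`. Section 4 gives our main result, a finite-time regret bound with the optimal leading constant (Theorem 3). Section 5 identifies exactly when this improves on `IMED-EC` (Theorem 4). All proofs are in the appendices.

## 2 The exact regret lower bound and its computation

**Assumption 1.** Rewards have densities $\exp(\theta x-\psi(\theta))$ with respect to a fixed measure, where $\theta$ ranges over an open interval on which $\psi''>0$. We denote by $J$ the open interval of possible means.

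This assumption holds throughout. We do not require a uniform bound on the variance $\psi''$.

A confusing instance leaves the optimal arms unchanged and lifts at least $q$ other arms above them. We describe such instances through their truncation at a level $\ell$, which stands for $\mu_*$.

**Definition 2** (Confusing vectors). *A triple $(B,x,\ell)$ is **admissible** if $B\subseteq\mathcal A$, $|B|\ge q$, $\ell\in J$, $x\in J^B$, and $x_a<\ell$ for all $a\in B$. Let $\Lambda(B,\ell)$ be the set of $\lambda\in J^B$ with $\max_a\lambda_a=\ell$ in which every value that occurs does so at least $q$ times. For weights $w\ge0$, let*
$$F(w;x,\ell)=\inf_{\lambda\in\Lambda(B,\ell)}\ \sum_{a\in B}w_a\,d(x_a,\lambda_a).$$
*We call the sum the **cost** of $\lambda$, and write $F_*(w)=F(w;(\mu_a)_{a\in B_*},\mu_*)$.*

The next statement specializes the bound of Graves and Lai [1997].

**Theorem 1** (Asymptotic lower bound). *For every uniformly efficient strategy and every $\mu\in\mathcal B_q$,*
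$$\liminf_{T\to\infty}\frac{\mathcal R(\mu,T)}{\log T}\ge\mathfrak C(\mu):=\min\Big\{\sum_{a\in B_*}\eta_a\Delta_a:\ \eta\ge0,\ F_*(\eta)\ge1\Big\}.\tag{2}$$

**Lemma 1** (Exploration floor). *Program (2) has a minimizer $\eta^*$ that is constant on classes and satisfies $\eta^*_ad_a\ge1/(2q-1)$ for all $a\in B_*$. Moreover, $\mathfrak C\le\mathfrak C_0\le(2-1/q)\,\mathfrak C$.*

We may therefore impose a floor at no cost. For an admissible triple, define
$$V(x,\ell)=\min\Big\{\sum_{a\in B}\eta_a(\ell-x_a):\ F(\eta;x,\ell)\ge1,\ \ \eta_a\ge\frac1{2q\,d(x_a,\ell)}\ \ \forall a\in B\Big\}.\tag{3}$$
At the true means, $V$ equals $\mathfrak C(\mu)$.

**Ordering the most confusing instance.** Computing $F$ is a weighted clustering problem on the line with a minimum cluster size. With equal weights, optimal clusters are intervals and classical dynamic programs apply [Hansen and Mukherjee, 2003; Nielsen and Nock, 2014]. A monotone assignment also exists for weighted clustering with outliers [Yu and Jin, 2026].

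In our problem monotonicity fails. Take Gaussian rewards, $q=2$, $x=(0,1,1,2)$, $w=(1,100,100,1)$ and $\ell=3$. The unique minimizer is $(3,1,1,3)$.

A different order is available. Number the arms of $B$ so that $0<w_1\le w_2\le\cdots$, and define
$$
\begin{aligned}
L(i,y)&=\{j>i:\ w_j(x_j-y)<w_i(x_i-y)\},\\
R(i,y)&=\{j>i:\ w_j(x_j-y)\ge w_i(x_i-y)\}.
\end{aligned}
$$

**Lemma 2** (Ordering). *Let $G\subset J\cap(-\infty,\ell]$ be finite and contain $\ell$. Some minimizer $\lambda$ of the cost over $\Lambda(B,\ell)\cap G^B$ satisfies, for every $i$,*
$$j\in L(i,\lambda_i)\Rightarrow\lambda_j\le\lambda_i,\qquad j\in R(i,\lambda_i)\Rightarrow\lambda_j\ge\lambda_i.$$

Thus the value given to the lightest arm splits the other arms into two subproblems. We show that repeated splitting produces only polynomially many sets of arms, which gives the following theorem. Running times count real arithmetic operations, elementary functions, and evaluations or one-dimensional inversions of $d$, as used by `KL-UCB`.

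**Theorem 2** (Polynomial-time computation). *For admissible $(B,x,\ell)$ and $\varepsilon\in(0,1]$, there are two deterministic procedures.*

1. *`TEST`$(w,x,\ell,\varepsilon)$, for $w>0$, either accepts, in which case $F(w;x,\ell)\ge1-\varepsilon$, or returns a vector of $\Lambda(B,\ell)$ of cost less than 1. It takes $O(K^6q^3\varepsilon^{-3}\log^3(K/\varepsilon))$ operations.*
2. *`ALLOC`$(x,\ell,\varepsilon)$ returns a feasible point of (3) with objective at most $(1+\varepsilon)V(x,\ell)$. It takes $O(K^8q^3\varepsilon^{-3}\log^4(K/\varepsilon))$ operations.*

The vector $x$ need not have any group structure. Both procedures can therefore be applied directly to empirical means.

## 3 An optimal strategy for bandits with equivalence classes

Let $r(n)=\log(8Kn)/\sqrt n$, a decreasing function on $[1,\infty)$. The strategy keeps a counter $k$ of exploration blocks. From the current time $t$, counts $N_a$ and empirical means $\widehat\mu_a$, it computes
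$$\widehat A=\Big\{a:\ \widehat\mu_a+r(N_a)\ge\max_b\big(\widehat\mu_b-r(N_b)\big)\Big\},\qquad B=\mathcal A\setminus\widehat A,\qquad x=(\widehat\mu_a)_{a\in B},$$
$$n=\min_{a\in\widehat A}N_a,\qquad \ell=\min_{a\in\widehat A}\big(\widehat\mu_a-r(N_a)\big),$$
$$\varepsilon=\frac1{2\log t},\qquad\beta=\frac{\log n+K+3\sum_{a\in B}\log(2N_a)}{(1-\varepsilon)(1-1/k)}.$$
We write $N_B=(N_a)_{a\in B}$.

---

**Algorithm 1** `DP-EC` (Dynamic Programming for Equivalence Classes)

Pull every arm twice and set $k=2$. Then repeat the following iteration.

1. Compute $\widehat A,B,x,n,\ell,\varepsilon,\beta$.
2. **Exploit** if $(B,x,\ell)$ is admissible and `TEST`$(N_B/\beta,x,\ell,\varepsilon)$ accepts: pull each $a\in\widehat A$ until $N_a\ge2n$.
3. Otherwise **explore** with block $k$:
   - Set $\eta_a=1$ for every arm.
   - If $(B,x,\ell)$ is admissible, let $\eta'$ be the output of `ALLOC`$(x,\ell,\varepsilon)$. If moreover $\|\eta'\|_1\le k$, set $\eta_a=\eta'_a$ for $a\in B$.
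   - Pull each arm $a$ exactly $\lceil k\eta_a\rceil$ times, then increase $k$ by one.

---

Each block pulls every arm, so $N_a\ge k$ at the start of every iteration.

**Intuition.** The test checks that $\widehat A$ contains an optimal arm. As in `IMED`, it compares the available information with the logarithm of the leaders' count. Exploitation is shared among the arms of $\widehat A$, which quickly exposes a suboptimal arm included by mistake.

Block $k$ gathers about $k$ units of information for a regret of about $k\,\mathfrak C(\mu)$. Since $F_*$ is superadditive, these contributions add up even if the allocation changes abruptly between blocks. This use of concavity comes from Degenne and Koolen [2019] and Degenne et al. [2020]. The floor in (3) keeps all estimates accurate, and the suboptimal classes never have to be identified.

## 4 Regret analysis

Let $\Delta=\min\{1,\min_{a\in B_*}\Delta_a\}$ and $D=K/\Delta^2$.

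**Theorem 3** (Upper bound on the regret). *Let $H\subset J$ be a compact interval. There is a constant $c_H$, depending only on $H$ and the reward family, such that for all $K$ and $q$, all $\mu\in\mathcal B_q\cap H^K$ and all $T\ge3$, `DP-EC` satisfies*
$$\mathcal R(\mu,T)\le\mathfrak C(\mu)\log T+c_H\Big(D^2\sqrt{\log T}\,\log(K\log T)+D^3\log^6D\Big).\tag{4}$$
*On every sample path, an iteration started at time $t$ chooses its pulls in $O(K^8q^3\log^3t\,\log^4(K\log t))$ operations. The expected number of iterations up to time $T$ is at most $c_H(K\log T+D\log^2D)$.*

**Remark.** The strategy does not know $H$, $\Delta$ or $T$. The remainder in (4) does not depend on the distances between suboptimal classes.

By (4), `DP-EC` is uniformly efficient, so Theorem 1 applies to it.

**Corollary 1** (Asymptotic optimality). *For every $\mu\in\mathcal B_q$, `DP-EC` satisfies $\mathcal R(\mu,T)/\log T\to\mathfrak C(\mu)$.*

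**Discussion.** Theorem 3 improves the regret guarantee of Pesquerel et al. [2021] in three ways. Its leading constant is the smallest possible on every instance. Its remainder has no exponential dependence on $q$. It also covers families of unbounded variance, such as Poisson and exponential rewards, which are outside the assumptions in their Appendix A. The price is a polynomial running time of high degree, whereas `IMED-EC` only sorts $K$ indexes.

## 5 Comparison with IMED-EC

The gain in the leading constant can be described exactly. For a suboptimal class $E$, let $v_E=\sum_{a\in E}\Delta_a/d_a$. Let $\mathcal P$ be the set of suboptimal classes with more than $q$ arms.

**Theorem 4** (When the improvement is strict).

1. *We have $\mathfrak C(\mu)=\mathfrak C_0(\mu)$ if and only if*
$$q\,v_E\le(|E|-q)\sum_{E'\in\mathcal P}v_{E'}\qquad\text{for every }E\in\mathcal P.\tag{5}$$
2. *For $q\ge2$ and Gaussian or Bernoulli rewards, `IMED-EC` satisfies $\mathcal R(\mu,T)/\log T\to\mathfrak C_0(\mu)$.*

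For these rewards, `DP-EC` thus has strictly smaller asymptotic regret exactly when (5) fails. A sharper analysis of `IMED-EC` could not close the gap.

**One suboptimal class.** Suppose that $B_*$ is a single class of $2q-1$ arms. The only confusing vector is the constant $\mu_*$. Hence $\mathfrak C=\Delta_a/d_a$ and $\mathfrak C_0=(2-1/q)\,\mathfrak C$, the largest ratio allowed by Lemma 1.

**Several suboptimal classes.** Take unit-variance Gaussian rewards, $q=2$, and three suboptimal classes of three arms each, with gaps $2,3,4$. Then $v=(3,2,3/2)$, condition (5) holds, and $\mathfrak C=\mathfrak C_0=13/4$. At the allocation $\eta_a=1/(qd_a)$, the tight constraints lift one arm from each of two classes. Those that lift $q$ arms from one class, on which Theorem 1 of Pesquerel et al. [2021] is built, are all slack. The full program (2) is therefore needed to obtain the exact constant.

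## 6 Conclusion

For groups of similar arms with exponential-family rewards, the optimal regret constant is attainable in polynomial time and with a polynomial remainder. Our results are theoretical. We have not optimized the degree of the running time or measured performance at short horizons. Lemma 2 uses the exponential-family form of $d$, so we leave open the nonparametric model discussed in the appendix of Pesquerel et al. [2021].

## A Notations and preliminary properties

**Divergence.** If $\theta_x$ is the parameter of mean $x$, then
$$d(x,y)=(\theta_x-\theta_y)x-\psi(\theta_x)+\psi(\theta_y).\tag{6}$$
This function is smooth, and increases strictly when either argument moves away from the other.

Fix $\rho\in(0,1]$ such that $H'=H+[-\rho,\rho]\subset J$. In Appendices A and D, the positive constants $c,c',c_0,c_1$ and those in $O(\cdot)$ depend only on the family and on $H$. On $H'\times H'$, the function $d$ is bounded and Lipschitz, and $d(x,y)\ge c(x-y)^2$.

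**Property 1.** *The function $w\mapsto F(w;x,\ell)$ is nondecreasing, positively homogeneous, concave and superadditive.*

Indeed, it is an infimum of linear forms with nonnegative coefficients.

**Property 2.** *Let $\lambda\in\Lambda(B,\ell)$, and let $\varphi$ take values in $J\cap(-\infty,\ell']$ with $\varphi(\ell)=\ell'$. Then $(\varphi(\lambda_a))_a\in\Lambda(B,\ell')$.*

Indeed, a common map can only merge groups. In particular, taking $\varphi(y)=\max(y,\min_ax_a)$ does not increase the cost. The infimum defining $F$ may thus be restricted to $\Lambda(B,\ell)\cap[\min_ax_a,\ell]^B$. This is a finite union of compact sets, so the infimum is attained.

**Concentration.** Give each arm its own i.i.d. sequence of rewards, and let $\widehat\mu_{a,n}$ be the average of the first $n$. Set $Z_{a,n}=n\,d(\widehat\mu_{a,n},\mu_a)$ if $\widehat\mu_{a,n}\in J$, and $Z_{a,n}=0$ otherwise. Define
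$$\tau=\min\{m\ge1:\ |\widehat\mu_{a,n}-\mu_a|\le r(n)\ \text{ for all }a\text{ and all }n\ge m\},$$
$$\xi_a=\sup_{n\ge1}\big[(1-1/n)Z_{a,n}-3\log(2n)\big]^+,\qquad W=\sum_a\xi_a-K.$$

**Lemma 3.** *We have $\mathbb E\tau^3=O(K)$ and $\mathbb Ee^W\le1$.*

*Proof.* Chernoff's inequality gives $\mathbb P(\widehat\mu_{a,n}\ge y)\le e^{-nd(y,\mu_a)}$ for $y\in J$ with $y\ge\mu_a$, and symmetrically below $\mu_a$. Applying it at distance $\min(r(n),\rho)$ gives
$$\mathbb P(|\widehat\mu_{a,n}-\mu_a|>r(n))\le2e^{-c\log^2(8n)}+2e^{-c\rho^2n}.$$
Multiplying by $(n+1)^3$ and summing over $a$ and $n$ proves the first claim.

Chernoff's inequality also gives $\mathbb P(Z_{a,n}\ge z)\le2e^{-z}$. Integrating, $\mathbb Ee^{(1-1/n)Z_{a,n}}\le2n$. Therefore $\mathbb Ee^{\xi_a}\le1+\sum_n2n/(2n)^3<e$. The $\xi_a$ are independent, which proves the second claim. $\square$

## B Proof of the regret lower bound

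*Proof of Theorem 1.* Fix $\lambda\in\Lambda(B_*,\mu_*)$ and let $S=\{a\in B_*:\lambda_a=\mu_*\}$. For small $\gamma>0$, let $\mu'$ equal $\mu_*+\gamma$ on $S$, equal $\lambda$ on $B_*\setminus S$, and equal $\mu_*$ elsewhere. Then $\mu'\in\mathcal B_q$, and its set of optimal arms is $S$.

Let $Y=\sum_{a\in S}N_a(T)/T$. With $\mathrm{kl}$ the Bernoulli divergence, the data-processing inequality [Garivier et al., 2019] gives
$$\sum_{a\in B_*}\mathbb E_\mu N_a(T)\,d(\mu_a,\mu'_a)\ge\mathrm{kl}(\mathbb E_\mu Y,\mathbb E_{\mu'}Y)\ge(1-\mathbb E_\mu Y)\log\frac1{1-\mathbb E_{\mu'}Y}-\log2.$$
By uniform efficiency, the right side is at least $(1-o(1))\log T$.

Suppose the limit inferior in (2) is finite. Take a subsequence attaining it along which $\mathbb E_\mu N_a(T)/\log T\to\eta_a$ for all $a\in B_*$. Then $\sum_a\eta_ad(\mu_a,\mu'_a)\ge1$. Letting $\gamma\to0$ and minimizing over $\lambda$ gives $F_*(\eta)\ge1$, which proves the bound. $\square$

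*Proof of Lemma 1.* The allocation $\eta_a=1/(qd_a)$ is feasible, because every confusing vector has at least $q$ coordinates equal to $\mu_*$. Hence $\mathfrak C\le\mathfrak C_0$. The feasible set is closed and all gaps on $B_*$ are positive, so a minimizer exists.

Average a minimizer over all permutations within classes. Since $F_*$ is concave and invariant under these permutations, the result $\eta^*$ is a minimizer that is constant on classes.

Fix a suboptimal class. Lift all its arms to $\mu_*$ if it has fewer than $2q$, and lift $q$ of them otherwise. Leave all other arms unchanged. The resulting vector is in $\Lambda(B_*,\mu_*)$, so $(2q-1)\eta_a^*d_a\ge1$ on this class. Summing over arms gives $\mathfrak C\ge q\,\mathfrak C_0/(2q-1)$. $\square$

## C Proof of the computational guarantees

The exchange argument below is related to the linear separation of clusters in size-constrained least-squares assignment [Aurenhammer et al., 1998]. Recursing on an extreme item is a familiar device in scheduling [Baptiste, 1999].

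*Proof of Lemma 2.* The set $\Lambda(B,\ell)\cap G^B$ is invariant under permutations of coordinates. Take a minimizer. Among arms with the same pair $(w_a,x_a)$, rearrange its values to be nondecreasing in the index.

Let $j>i$, $y=\lambda_i$ and $y'=\lambda_j\ne y$. By (6), for every $z\in J$,
$$d(z,y')-d(z,y)=(\theta_{y'}-\theta_y)(m-z),\qquad m=\frac{\psi(\theta_{y'})-\psi(\theta_y)}{\theta_{y'}-\theta_y}.$$
By the mean value theorem, $m$ lies strictly between $y$ and $y'$.

Put $u=w_j(x_j-y)-w_i(x_i-y)$. Swapping $\lambda_i$ and $\lambda_j$ cannot lower the cost, so
$$0\le(\theta_{y'}-\theta_y)\big[w_i(m-x_i)-w_j(m-x_j)\big]=(\theta_{y'}-\theta_y)\big[u-(w_j-w_i)(m-y)\big].$$

If $y'>y$, this gives $u\ge(w_j-w_i)(m-y)\ge0$, so $j\in R(i,y)$.

If $y'<y$, it gives $u\le(w_j-w_i)(m-y)\le0$. The equality $u=0$ would force $w_j=w_i$ and then $x_j=x_i$, which the rearrangement excludes. So $j\in L(i,y)$.

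These are the contrapositives of the two claims. $\square$

**Lemma 4** (Dynamic program). *If $|G|\le\Gamma$ and $\Gamma\ge K$, a minimizer over $\Lambda(B,\ell)\cap G^B$ can be found in $O(K^3q^3\Gamma^3)$ operations.*

*Proof.* A *state* $(S,g,g',s,s')$ consists of a set $S\subseteq B$, points $g<g'$ of $G\cup\{-\infty\}$, and integers $s,s'\in\{0,\dots,q\}$. An assignment $S\to G\cap[g,g']$ is *valid* for this state if it uses

- $g$ at least $s$ times,
- $g'$ at least $s'$ times, and
- each point strictly between them either never or at least $q$ times.

The valid assignments of the root state $(B,-\infty,\ell,0,q)$ are exactly the vectors of $\Lambda(B,\ell)\cap G^B$.

For $S=\emptyset$, set $\Phi=0$ if $s=s'=0$, and $\Phi=\infty$ otherwise. For $S\ne\emptyset$, let $i=\min S$, and let $\Phi(S,g,g',s,s')$ be the smallest of
$$
\begin{aligned}
&w_id(x_i,g)+\Phi(S\setminus\{i\},g,g',(s-1)^+,s'),\\
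&w_id(x_i,g')+\Phi(S\setminus\{i\},g,g',s,(s'-1)^+),\\
&w_id(x_i,y)+\Phi(S\cap L(i,y),g,y,s,u)+\Phi(S\cap R(i,y),y,g',q-1-u,s').
\end{aligned}
$$
Here $y$ ranges over $G\cap(g,g')$ and $u$ over $\{0,\dots,q-1\}$, and $d(\cdot,-\infty)=\infty$.

**Correctness.** By induction on $|S|$, every finite value of $\Phi$ is the cost of a valid assignment, which backtracking recovers. In the third case, $y$ is used at least $1+u+(q-1-u)=q$ times, as required.

Conversely, let $\lambda$ be the minimizer of Lemma 2. We show by induction that if $\lambda|_S$ is valid for a state, then $\Phi$ is at most its cost. If $\lambda_i\in\{g,g'\}$, use the first or second case. Otherwise let $y=\lambda_i$. By Lemma 2, the arms of $S$ with values below $y$ lie in $L(i,y)$, and those with values above $y$ lie in $R(i,y)$. At least $q-1$ arms of $S\setminus\{i\}$ have value $y$. So for some $u$, both restrictions of $\lambda$ are valid for the states in the third case, and the induction closes. Thus $\Phi$ at the root is the minimum cost.

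**Number of states.** We claim that every set reached from the root has the form
$$S=\{j\ge j_0\}\cap R(i_1,g)\cap L(i_2,g'),\tag{7}$$
where either of the last two factors may be absent. Removing $i=\min S$ preserves this form.

Consider a split at $y\in(g,g')$. If $j\in L(i,y)$, then $w_j\ge w_i$ gives
$$w_j(x_j-g')=w_j(x_j-y)-w_j(g'-y)<w_i(x_i-y)-w_i(g'-y)=w_i(x_i-g').$$
When the factor $L(i_2,g')$ is present, it contains $i$, and so $L(i,y)\subseteq L(i_2,g')$.

Similarly, if $j\in R(i,y)$, then
$$w_j(x_j-g)=w_j(x_j-y)+w_j(y-g)\ge w_i(x_i-g).$$
So $R(i,y)\subseteq R(i_1,g)$ when that factor is present. Consequently,
$$S\cap L(i,y)=R(i_1,g)\cap L(i,y),\qquad S\cap R(i,y)=R(i,y)\cap L(i_2,g'),$$
and both children have the form (7).

States can therefore be indexed by $(j_0,i_1,i_2,g,g',s,s')$. There are $O(K^3q^2\Gamma^2)$ of them, and each takes $O(K+q\Gamma)$ operations. $\square$

*Proof of Theorem 2, part 1.* Consider the levels $\frac{\varepsilon}{2K}(1+\varepsilon/2)^j$, $j\ge0$, up to the first that is at least 1. Let $G$ consist of $\ell$ and all $y\in[\min_ax_a,\ell]$ at which some $w_ad(x_a,y)$ equals a level. Each arm and level contribute at most two points, so $|G|=O(K\varepsilon^{-1}\log(K/\varepsilon))$.

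`TEST` computes a minimizer on this grid by Lemma 4. It accepts if the cost is at least 1, and returns the minimizer otherwise. It suffices to show that when $F=F(w;x,\ell)\le1$, the grid minimum is at most $F+\varepsilon$.

Take $\lambda\in[\min_ax_a,\ell]^B$ attaining $F$, and round each $\lambda_a$ up to the nearest grid point $\lambda'_a$. By Property 2, $\lambda'\in\Lambda(B,\ell)$. Let $v$ be the smallest level at least $w_ad(x_a,\lambda_a)$. If $w_ad(x_a,\lambda'_a)>v$, continuity would give a grid point in $[\lambda_a,\lambda'_a)$, which is impossible. Hence
$$w_ad(x_a,\lambda'_a)\le v\le\frac{\varepsilon}{2K}+(1+\varepsilon/2)\,w_ad(x_a,\lambda_a).$$
Summing over $a$ gives a cost of at most $F+\varepsilon$. $\square$

*Proof of Theorem 2, part 2.* Let $p=|B|$, $\varepsilon'=\varepsilon/4$ and
$$V_0=\sum_{a\in B}\frac{\ell-x_a}{q\,d(x_a,\ell)}.$$
The floor in (3) and feasibility of $\eta_a=1/(q\,d(x_a,\ell))$ give $V_0/2\le V\le V_0$.

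Use the variables $z_a=\eta_a(\ell-x_a)/V_0$, and let $z^*$ be optimal. The feasible set is upward closed. So the cube $Q=z^*+[0,\varepsilon'/K]^p$ consists of feasible points with $\sum_az_a\le V/V_0+\varepsilon'$. It lies in the ball of radius 2 about the origin.

Run the central-cut ellipsoid method from this ball. At a center $z$, with corresponding allocation $\eta$, proceed as follows.

- If a floor constraint is violated, cut with it.
- Otherwise call `TEST`$(\eta,x,\ell,\varepsilon')$. If it returns $\lambda$, cut with the violated constraint $\sum_a\eta_ad(x_a,\lambda_a)\ge1$.
- If it accepts, record $\eta$ and keep the half-space $\{z':\sum_az'_a\le\sum_az_a\}$.

Each cut multiplies the volume by at most $e^{-1/(2(p+1))}$ [Grötschel et al., 1988]; for $p=1$ use bisection. After $O(K^2\log(K/\varepsilon))$ cuts, the volume is below that of $Q$, so some point of $Q$ has been discarded. Only a cut of the third kind can discard a feasible point. Hence the best recorded $\eta$ has objective at most $V+\varepsilon'V_0\le(1+2\varepsilon')V$.

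This $\eta$ satisfies the floors and $F(\eta;x,\ell)\ge1-\varepsilon'$. `ALLOC` returns $\eta/(1-\varepsilon')$, which is feasible. Since $(1+2\varepsilon')/(1-\varepsilon')\le1+\varepsilon$, the claim follows. $\square$

## D Proof of the regret upper bound

We bound the regret on each sample path in terms of $\tau$ and $W$, and take expectations at the end. Let $h=D/q$, so that $h\ge\Delta^{-2}\ge1$. Note that $\mathfrak C\le\mathfrak C_0=O(h\Delta)$.

**Lemma 5** (Stability). *Suppose that $|\ell-\mu_*|\le\delta$ and $|x_a-\mu_a|\le\delta$ for all $a\in B_*$, where $\delta\le\min(\Delta,\rho)/4$. Then $(B_*,x,\ell)$ is admissible, and for all $w\ge0$,*
$$|F(w;x,\ell)-F_*(w)|=O(\delta\|w\|_1).\tag{8}$$
*For $\varepsilon\in(0,1]$, the output $\eta$ of `ALLOC`$(x,\ell,\varepsilon)$ satisfies*
$$\min_a\eta_a\ge c/q,\qquad\|\eta\|_1=O(h),\tag{9}$$
$$F_*(\eta)\ge1-O(h\delta),\qquad\sum_a\eta_a\Delta_a\le\mathfrak C+O(h^2\delta+h\varepsilon).\tag{10}$$

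*Proof.* The points $x_a$ and $\ell$ lie in $H'$, and $\ell-x_a\ge\Delta/2$. This gives admissibility.

Take a minimizer for $F(w;x,\ell)$ with coordinates in $H'$. Map $\ell$ to $\mu_*$ and every other value $y$ to $\min(y,\mu_*)$. Each coordinate moves by at most $\delta$, and the result is in $\Lambda(B_*,\mu_*)$ by Property 2. Since $d$ is Lipschitz, this proves one side of (8). The other side is symmetric.

The floor in (3) and boundedness of $d$ give $\eta_a\ge c/q$. Also $V(x,\ell)\le V_0=O(h\Delta)$. Dividing the objective by $\Delta/2$ gives $\|\eta\|_1=O(h)$. The first part of (10) now follows from (8) and feasibility of $\eta$.

For the second part,
$$\sum_a\eta_a\Delta_a\le(1+\varepsilon)V(x,\ell)+2\delta\|\eta\|_1\le V(x,\ell)+O(h\varepsilon+h\delta).$$
It remains to show $V(x,\ell)\le\mathfrak C+O(h^2\delta)$. If $h\delta$ exceeds a fixed small constant, this follows from $V(x,\ell)=O(h)$.

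Otherwise take $\eta^*$ from Lemma 1. It has $\|\eta^*\|_1\le\mathfrak C/\Delta=O(h)$, so (8) gives $F(\eta^*;x,\ell)\ge1-O(h\delta)$. Since $d_a\ge c\Delta^2$, we also have $d(x_a,\ell)\ge(1-O(h\delta))d_a$. Thus a multiple $(1+O(h\delta))\eta^*$ is feasible for (3). Its objective is at most
$$(1+O(h\delta))(\mathfrak C+O(h\delta))=\mathfrak C+O(h^2\delta).\qquad\square$$

Define
$$\kappa=\max\{\tau,\ \lceil W\rceil,\ \lceil c_0D\log^2D\rceil\}.$$
As $2\le K\le D$, we have $r(c_0D\log^2D)=O(\Delta\log c_0/\sqrt{c_0})$ for $c_0\ge3$. We can therefore fix $c_0$ large enough that $\kappa\ge D$, that $r(\kappa)\le\min(\Delta,\rho)/8$, and that $\kappa$ exceeds the bound on $\|\eta\|_1$ in (9). By Lemma 3,
$$\mathbb E\kappa^3=O(D^3\log^6D).\tag{11}$$

We will use the following observation twice. If $a$ is suboptimal, $b$ is optimal and $N_a,N_b\ge\kappa$, then $a\notin\widehat A$, because
$$\widehat\mu_a+r(N_a)\le\mu_a+\Delta/4<\mu_*-\Delta/4\le\widehat\mu_b-r(N_b).\tag{12}$$

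**Lemma 6** (Exploitation). *Each suboptimal arm is pulled at most $M=2\max(\kappa,e^W)$ times in all exploitation steps together.*

*Proof.* An exploitation step never pulls an arm whose count is already $2n$ or more. It therefore suffices to show that if $\widehat A$ contains a suboptimal arm and $n\ge\kappa$ at such a step, then $n\le e^W$.

By (12), $\widehat A$ then contains no optimal arm. Since $n\ge\tau$, we have $\ell\le\min_{a\in\widehat A}\mu_a$. Put $\lambda_a=\min(\mu_a,\ell)$ for $a\in B$. Every class of mean below $\ell$ lies entirely in $B$. All optimal arms also lie in $B$, and they receive the value $\ell$. Hence $\lambda\in\Lambda(B,\ell)$.

Since $x_a<\ell$, we have $d(x_a,\lambda_a)\le d(x_a,\mu_a)$. The test accepted, so
$$(1-\varepsilon)\beta\le F(N_B;x,\ell)\le\sum_{a\in B}Z_{a,N_a}.$$
Multiply by $1-1/k$ and use $N_a\ge k$:
$$\log n+K+3\sum_{a\in B}\log(2N_a)\le\sum_{a\in B}\big(\xi_a+3\log(2N_a)\big).$$
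This gives $\log n\le W$. $\square$

For an exploration block $k$, let $t_k$ be its starting time, $\varepsilon_k=1/(2\log t_k)$, and $\eta^{(k)}$ its allocation restricted to $B_*$. Let $\delta_k=2r(\min_aN_a(t_k))$.

**Lemma 7** (Accurate blocks). *At the start of every block $k\ge\kappa$, we have $B=B_*$, the hypotheses of Lemma 5 hold with $\delta=\delta_k$, and $\eta^{(k)}$ is the output of `ALLOC`. For $k\ge2\kappa$,*
$$\delta_k=O\big(\sqrt q\,\log(Kk)/k\big).\tag{13}$$

*Proof.* All counts are at least $k\ge\kappa$, so $|\widehat\mu_a-\mu_a|\le r(N_a)$ for every arm. Every optimal arm is then in $\widehat A$, and (12) excludes the others. The errors of $x$ and $\ell$ are at most $\delta_k\le2r(\kappa)\le\min(\Delta,\rho)/4$. By (9) and the choice of $\kappa$, the output of `ALLOC` passes the check $\|\eta'\|_1\le k$.

It follows that each block $j\ge\kappa$ pulls every arm at least $\min(c/q,1)\,j$ times. For $k\ge2\kappa$, summing over $\kappa\le j<k$ shows that all counts are at least $\max(1,c'k^2/q)$, where we may take $c'\le1$. Evaluating the decreasing function $r$ there gives (13). $\square$

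**Lemma 8** (Amount of exploration). *If a block $k\ge2\kappa$ is started, then*
$$\frac{k^2}2\le\Big(1+\frac2k\Big)\log t_k+O\big(\kappa^2+Dk\log(Kk)\big).\tag{14}$$

*Proof.* By Lemma 7 the triple is admissible, so the test did not accept. Thus $F(N_B;x,\ell)<\beta$.

Let $w=\sum_{j=2\kappa}^{k-1}j\,\eta^{(j)}$. Then $w\le N_B$ and $\|w\|_1=O(hk^2)$. By Property 1, (8), (10) and (13),
$$
\begin{aligned}
F(N_B;x,\ell)&\ge F_*(w)-O(hk^2\delta_k)\\
&\ge\sum_{j=2\kappa}^{k-1}j\big(1-O(h\delta_j)\big)-O(hk^2\delta_k)\\
&\ge\frac{k^2}2-O\big(\kappa^2+Dk\log(Kk)\big).
\end{aligned}
$$

We next bound $\beta$. Block $j$ pulls any arm at most $j^2$ times. With Lemma 6, this gives $N_a\le2+M+k^3$ on $B_*$. Since $M\le2e^\kappa$, we get $\sum_{a\in B}\log(2N_a)=O(Kk)$. Also,
$$\frac{\log n}{1-\varepsilon_k}\le(1+2\varepsilon_k)\log t_k=\log t_k+1,\qquad\frac1{1-1/k}\le1+\frac2k.$$
Hence $\beta\le(1+2/k)\log t_k+O(Kk)$, and (14) follows. $\square$

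*Proof of Theorem 3.* Since $\kappa\ge c_0D\log^2D$, there is a constant $c_1\ge2$ such that the error term in (14) is at most $k^2/4$ whenever $k\ge\kappa':=c_1\kappa$. For every such block,
$$k^2\le8\log t_k,\qquad\text{and so}\qquad k\varepsilon_k\le2.\tag{15}$$

**Exploitation and early blocks.** Block $k$ makes at most $k^2+K(k+1)$ pulls. As $\kappa\ge K$, the initialization and the blocks $k<\kappa'$ incur regret $O(\kappa^3)$. By Lemma 6, exploitation incurs regret $O(K\kappa+Ke^W)$.

**Late blocks.** By (10), (13) and (15), a block $k\ge\kappa'$ incurs regret at most
$$k\big(\mathfrak C+O(h^2\delta_k+h\varepsilon_k)\big)+O(K)=k\,\mathfrak C+O\big(D^2\log(Kk)\big).$$
Let $m$ be the last block started before time $T$, and suppose $m\ge\kappa'$. By (15), $m\le\sqrt{8\log T}$. Divide (14) at $k=m$ by $1+2/m$, and use $(1+2/m)^{-1}\ge1-2/m$. This yields
$$\sum_{k\le m}k\le\log T+O\big(\kappa^2+D\sqrt{\log T}\,\log(K\log T)\big).$$

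**Combining the terms.** Since $\mathfrak C=O(D)$ and $D\le\kappa$, almost surely
$$\sum_{t\le T}\Delta_{a_t}\le\mathfrak C\log T+O\big(D^2\sqrt{\log T}\,\log(K\log T)+\kappa^3+Ke^W\big).$$
Taking expectations with (11) and Lemma 3 proves (4).

**Computation.** Each iteration calls `TEST` and `ALLOC` at most once, with $\varepsilon^{-1}=2\log t$. Theorem 2 gives the stated running time. At most $\kappa'+\sqrt{8\log T}$ blocks start before time $T$. Each completed exploitation step doubles the count of some arm, so at most $K\log_2T+1$ such steps start. Finally, (11) gives $\mathbb E\kappa'=O(D\log^2D)$. $\square$

## E Proof of the comparison with IMED-EC

*Proof of Theorem 4, part 1.* By Lemma 1 we may restrict (2) to allocations that are constant on classes. Write $y_E=\eta_ad_a$ for $a\in E$. The objective is $\sum_Ev_Ey_E$, and the feasible point $y^0\equiv1/q$ has value $\mathfrak C_0$. Let $s_E=|E|-q$, $\bar v=\sum_{E\in\mathcal P}v_E$, and
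$$\mathcal U=\Big\{u\in\mathbb R^{\mathcal P}:\ 0\le u_E\le s_E,\ \sum_Eu_E=q\Big\}.$$
A vertex of $\mathcal U$ has at most one coordinate strictly between its bounds, so it is integral.

**Sufficiency.** For an integral $u\in\mathcal U$, lifting $u_E$ arms of each class $E\in\mathcal P$ gives a confusing vector. So every feasible $y$ satisfies $\sum_Eu_Ey_E\ge1$ at the vertices of $\mathcal U$, and hence on all of $\mathcal U$. If (5) holds and $\mathcal P\ne\emptyset$, then $(qv_E/\bar v)_E\in\mathcal U$, which gives $\sum_{E\in\mathcal P}v_Ey_E\ge\bar v/q$. For a class of size $q$, lifting the whole class gives $y_E\ge1/q$. Together these show $\mathfrak C\ge\mathfrak C_0$.

**Necessity.** Suppose $qv_{E_0}>s_{E_0}\bar v$ for some $E_0\in\mathcal P$. For small $\gamma>0$, set
$$y_E=\frac1q+\gamma\Big(\frac{s_{E_0}}q-\mathbb 1\{E=E_0\}\Big)\quad\text{for }E\in\mathcal P,$$
and $y_E=1/q$ for the other suboptimal classes. The objective is $\mathfrak C_0+\gamma(s_{E_0}\bar v/q-v_{E_0})<\mathfrak C_0$. We check feasibility by distinguishing two kinds of confusing vectors $\lambda$.

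Suppose first that exactly $q$ coordinates equal $\mu_*$, and that every other group of $\lambda$ lies within one class. Each class then keeps either none or at least $q$ of its arms below $\mu_*$. So either the lifted arms form a whole class of size $q$, or their counts form a point $u\in\mathcal U$. The cost under $y$ is at least 1 in the former case, and at least $1+\gamma(s_{E_0}-u_{E_0})\ge1$ in the latter.

Any other $\lambda$ lifts at least $q+1$ arms, or gives a common value below $\mu_*$ to two arms $a,b$ with different means. For such a pair, $\inf_z[d(\mu_a,z)+d(\mu_b,z)]>0$. There are finitely many pairs, so the cost under $y^0$ is at least $1+\zeta$, for some $\zeta>0$ independent of $\lambda$. Since $y\ge(1-q\gamma)y^0$, the cost under $y$ is at least 1 for small $\gamma$. Thus $\mathfrak C<\mathfrak C_0$. $\square$

*Proof of Theorem 4, part 2.* The upper bound is (1), due to Pesquerel et al. [2021]. We prove the lower bound.

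`IMED-EC` uses the nonnegative indexes $I_a=N_a\,d(\widehat\mu_a,\max_b\widehat\mu_b)+\log N_a$. Let $I$ be the sum of the $q$ smallest, and let $I^*$ be the smallest value of $\log N_a$ among empirically best arms. If $I^*\le I$, the strategy pulls an empirically best arm attaining $I^*$. Otherwise it pulls an arm of smallest index among those that are not empirically best.

In the second case, each of the $q$ smallest indexes is below $I^*$. The pulled arm $a$ therefore has the smallest index overall, and $q\log N_a\le I<I^*\le\log t$. As $q\ge2$, this gives $N_a<\sqrt t$.

Let $b$ be a most pulled arm at time $T$, and let $t+1$ be the time of its last pull. For large $T$, we have $N_b(t)\ge T/K-1>\sqrt T$, so this pull falls under the first case. For every set $S$ of $q$ arms,
$$\log(T/K-1)\le I^*(t)\le\sum_{a\in S}I_a(t).\tag{16}$$

Fix a suboptimal class $E$ of mean $\mu_E$ and a small $\gamma>0$. Let $d_\gamma=d(\mu_E,\mu_*+\gamma)+\gamma$. By the strong law of large numbers, almost surely the best empirical mean $\widehat\mu_b(t)$ is at most $\mu_*+\gamma$ for all large $T$. The strong law also gives an almost surely finite $Y$ such that
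$$n\,d(\widehat\mu_{a,n},\mu_*+\gamma)+\log n\le n\,d_\gamma+Y\qquad\text{for all }a\in E,\ n\ge1.$$
Hence $I_a(t)\le d_\gamma N_a(T)+Y$ on $E$ for large $T$. Averaging (16) over all $q$-subsets of $E$ gives, almost surely,
$$\liminf_{T\to\infty}\frac{\sum_{a\in E}N_a(T)}{\log T}\ge\frac{|E|}{q\,d_\gamma}.$$
Apply Fatou's lemma, let $\gamma\to0$, multiply by the gap of $E$, and sum over suboptimal classes. This gives $\liminf_T\mathcal R(\mu,T)/\log T\ge\mathfrak C_0(\mu)$. $\square$
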